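# A note on the number of minimal d-separation trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural learning of a Bayesian network can be localized to the nodes of a d-separation tree, and Liu, Guo and Jing characterized the trees that cannot be refined. We ask how many of these minimal d-separation trees a connected directed acyclic graph (DAG) on $n$ vertices can have. When trees with the same nodes are counted once, the maximum is $\big((1+o(1))\,n/(e\ln n)\big)^n$. Those whose nodes have at most $w$ vertices number at most $(w+1500)^n$, and for each fixed $w\ge3$ the base cannot be lowered below $w-1$. The upper bounds hold for the minimal triangulations of every graph, and the lower bounds come from DAGs with at most two parents per vertex. When trees with different edges are distinguished, the maximum is exactly $(n-1)^{n-3}$ for $n\ge3$.

*Keywords:* Bayesian network; Clique tree; Extremal enumeration; Minimal d-separation tree; Minimal triangulation; Structural learning

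## 1. Introduction

A Bayesian network describes conditional independences by a DAG, and constraint-based learning recovers the structure of the DAG by testing them. Xie, Geng and Zhao [14] showed that the tests can be confined to the nodes of a d-separation tree. Liu, Guo and Jing [11] ordered these trees by refinement and proved that the minimal ones are the clique trees of the minimal triangulations of the moral graph. Minimal d-separation trees have since been used to decompose inference as well [10].

A minimal tree need not be the most efficient one. The most efficient one is minimal [11] (see also [2]), and one can look for it by listing minimal triangulations, either in incremental polynomial time [5] or in order of cost [12]. This raises the question of how long the list can be. Every minimal triangulation comes from an elimination ordering [13], so there are at most $n!$ of them. The corresponding extremal questions for minimal separators, and for the sets that can occur as nodes (potential maximal cliques), have been studied in detail [6–8]. Their answers are exponential in $n$, with bases that those papers bound but do not determine. We know of no earlier determination of the maximum number of minimal triangulations.

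In this note we show that, for connected DAGs and with trees identified when they have the same nodes, the maximum is

$$\left(\frac{n}{e\ln n}\right)^{n}\exp\left(O\!\left(\frac{n\ln\ln n}{\ln n}\right)\right).$$

The Bell numbers satisfy the same estimate [4]. The main step is a bound in terms of node size. If nodes have at most $w$ vertices, there are at most $(w+1500)^n$ classes of trees, and for fixed $w\ge3$ this base is correct up to an additive constant. As a consequence, we find DAGs that have a minimal tree of linear cost, although almost all of their classes have cost at least $2^{(1-o(1))n/\ln n}$. We also find the exact maximum when trees with different edges are distinguished.

Section 2 fixes the notation and states the results that we cite. Section 3 proves the bounds, and Section 4 concludes.

## 2. Notation and definitions

Our terminology is that of [11]. All graphs are finite and simple, and DAGs are connected.

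### 2.1. Undirected graphs

For a graph $H$ and a vertex set $D$, let $H_D$ be the subgraph induced by $D$, and let $N_H(D)$ be the set of vertices outside $D$ with a neighbor in $D$. A set is *complete* if its vertices are pairwise adjacent, and a *clique* is a maximal complete set. The largest size of a clique is $\omega(H)$.

**Lemma 1.** *(See Fomin and Villanger [7].) For a vertex $s$ of a graph $H$, at most $\binom{b+t}{t}$ connected sets $Y$ satisfy $s\in Y$, $|Y|=b+1$ and $|N_H(Y)|=t$.*

### 2.2. Triangulated graphs and clique trees

A graph is *triangulated* if every cycle of length at least four has a chord. A *triangulation* of $H$ is a triangulated supergraph on the same vertices. It is *minimal* if it contains no other triangulation of $H$. A *clique tree* is a tree on the cliques in which the nodes containing any given vertex form a subtree. We use four standard facts [1,9,13].

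- **(F1)** Gluing two triangulated graphs along a set that is complete in both gives a triangulated graph.
- **(F2)** A graph is triangulated if and only if it has a clique tree, and it then has at most as many cliques as vertices. Pairwise intersecting subtrees of a tree have a common node.
- **(F3)** If $F$ is triangulated and two components of $F-A$ both have neighborhood $A$, then $A$ is complete.
- **(F4)** Let $F$ be a minimal triangulation of $H$. Order the vertices so that the later neighbors in $F$ of each vertex form a complete set. Then $F$ is obtained from $H$ by taking the vertices in this order and making the later neighbors of each one complete.

### 2.3. Directed graphs and d-separation trees

Let $G=(V,E)$ be a DAG, and let $pa(v)$ be the set of parents of $v$. The *moral graph* $G^m$ is the undirected graph formed by making every set $\{v\}\cup pa(v)$ complete.

Let $T$ be a tree whose nodes are subsets of $V$ with union $V$. Deleting an edge $(C,C')$ leaves two subtrees, whose nodes have unions $V_1$ and $V_2$. The tree is a *d-separation tree* if, for every edge, $C\cap C'$ d-separates $V_1\setminus(C\cap C')$ from $V_2\setminus(C\cap C')$. It is *reduced* if no node contains another. A reduced d-separation tree $T$ is *minimal* if no reduced d-separation tree with a different node set has each of its nodes inside a node of $T$. The *cost* of $T$, which bounds the number of tests, is

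$$f(T)=\sum_{C}\binom{|C|}{2}2^{|C|-2}.$$

**Theorem 1.** *(See Liu et al. [11].) A tree is a minimal d-separation tree of $G$ if and only if it is a clique tree of a minimal triangulation of $G^m$.*

Both minimality and cost are determined by the nodes of a d-separation tree, which suggests the following definition.

**Definition 1.** Two minimal d-separation trees are in the same *class* if they have the same nodes. Let $M(G)$ be the number of classes of $G$, and let $M_w(G)$ be the number whose largest node has exactly $w$ vertices. Let $M(n)$ be the maximum of $M(G)$ over DAGs on $n$ vertices.

By Theorem 1, the classes correspond bijectively to the minimal triangulations of $G^m$.

**Example 1.** Suppose that two directed paths leave a common source, and that their ends have a common child. The moral graph is a cycle of length $n-1$ with a triangle on one edge. The classes correspond to the triangulations of a polygon, so there are $4^{n-o(n)}$ of them, all with nodes of size three. In contrast, a source with $n-1$ children and no further edges has a single class, which contains $(n-1)^{n-3}$ trees.

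## 3. Counting minimal d-separation trees

We first bound the number of minimal triangulations with small cliques. We then construct DAGs that nearly attain the bound, and finally count the trees themselves.

### 3.1. An upper bound

**Definition 2.** A *block of size $m\ge1$* is a pair $(H,S)$ such that $S$ is complete in $H$, and the remaining vertices form a connected set $D$ with $|D|=m$ and $N_H(D)=S$. The set $S$ may be empty.

The next lemma is a form of the decomposition of Bouchitté and Todinca [3]. We include a proof because we use it for complete sets that need not be cliques.

**Lemma 2.** *Let $F$ be a minimal triangulation of a graph $H$, and let $C$ be complete in $F$. Let $D_1,\dots,D_p$ be the components of $H-C$, let $S_i=N_H(D_i)$, and let $H_i$ be $H_{D_i\cup S_i}$ with $S_i$ made complete. Then the following hold.*

1. *Each $F_i=F_{D_i\cup S_i}$ is a minimal triangulation of $H_i$, and $F$ is the union of the $F_i$ and the complete graph on $C$.*
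2. *Any two vertices of $C$ are adjacent in $H$ or lie in a common $S_i$.*
3. *For each $i$ there is $y\in D_i$ such that $S_i\cup\{y\}$ is complete in $F$.*

**Proof.** (1) Each $F_i$ is a triangulation of $H_i$. Take any triangulations $F_i'\subseteq F_i$ of the $H_i$. By (F1), their union with the complete graph on $C$ is a triangulation of $H$. It is contained in $F$, so it equals $F$. An edge of $F_i$ missing from $F_i'$ would have an end in $D_i$ and would be missing from this union. Hence $F_i'=F_i$.

(2) Suppose that $u,v\in C$ violate the claim. The complete graph on $C$ minus the edge $(u,v)$ is triangulated, and every $S_i$ is complete in it. Gluing the $F_i$ to it gives a smaller triangulation of $H$ than $F$, a contradiction.

(3) In a clique tree of $F$, the nodes meeting the connected set $D_i$ form a subtree. This subtree and the subtrees of the vertices of $S_i$ intersect pairwise. By (F2), some node contains $S_i$ and meets $D_i$. □

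Fix $w\ge2$. Let $\mu(m)$ be the supremum, over blocks $(H,S)$ of size $m$, of the number of minimal triangulations $F$ of $H$ with $\omega(F)\le w$. Each $(H_i,S_i)$ in Lemma 2 is a block. So, for any graph $H$ and any set $C$,

$$\#\{F:\ F\text{ minimal},\ \omega(F)\le w,\ C\text{ complete in }F\}\le\prod_{i}\mu(|D_i|). \tag{1}$$

We now choose $C$ so that it either splits the block evenly or can be described starting from one vertex of $S$. Minimizing the largest component, and recovering a set from a vertex that misses that component, are both ideas used in [7].

**Lemma 3.** *Let $(H,S)$ be a block of size $m$ with remaining vertices $D$, and let $F$ be a minimal triangulation of $H$. There is a nonempty $X\subseteq D$ such that $C=S\cup X$ is complete in $F$ and one of the following holds.*

- **(a)** *Every component of $H-C$ has at most $m/2$ vertices.*
- **(b)** *There are $s\in S$ and a union $B$ of components of $H-C$ such that $B\cup\{s\}$ is connected, $X=N_H(B\cup\{s\})\cap D$, and $|B|+|X|<m/2$.*

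**Proof.** By Lemma 2(3), applied to $S$, some complete set of $F$ properly contains $S$. Choose such a set $C=S\cup X$ for which the largest component of $H-C$ is as small as possible. Suppose that (a) fails, so that a component $D_1$ has more than $m/2$ vertices.

Assume first that $S\subseteq S_1$. By Lemma 2(3), $C'=S_1\cup\{y\}$ is complete in $F$ for some $y\in D_1$, and it properly contains $S$. Every component of $H-C'$ lies in $D_1\setminus\{y\}$ or in $D\setminus D_1$. It is therefore smaller than $D_1$, contrary to the choice of $C$.

Hence there is $s\in S\setminus S_1$. Let $B$ be the union of the components $D_i$ with $s\in S_i$. Then $B\cup\{s\}$ is connected, and all its neighbors in $D$ belong to $X$. Conversely, every vertex of $X$ is such a neighbor by Lemma 2(2). Finally, $B\cup X$ avoids $D_1$, so it has fewer than $m/2$ vertices. □

The main term in the count will come from case (b) with $B=\emptyset$ and $|X|=1$, which offers at most $w$ choices. To control the other terms, we use an induction hypothesis slightly stronger than a pure exponential bound.

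Put $K=w+1200$ and $J=\lfloor K^2/100\rfloor$, so that $J\ge2K$. Define

$$\rho_j=\min(j,K)\quad(1\le j\le J),\qquad \rho_{j+1}=\rho_j\,(1+1/j)^{2K/j}\quad(j\ge J).$$

Let $g(0)=1$, and for $b\ge1$ let

$$g(b)=\rho_1\cdots\rho_b,\qquad \eta(b)=\frac{g(b)}{\rho_b^{\,b}},\qquad \lambda_b=\max(1,b/J),\qquad \varepsilon_b=15\,(3/5)^{\min(b,K)}\lambda_b^{-K}.$$

The sequence $\rho_j$ is nondecreasing. Hence $\eta(b)\le1$, $g(a)g(b)\le g(a+b)$, and $g(b)^{1/b}$ is nondecreasing.

**Lemma 4.** *The following estimates hold.*

1. *$\rho_j\le\min(j,w+1500)$ for all $j$.*
2. *If $b,L$ are positive integers, $x\ge0$ and $Lx\le2+18b/K$, then $\eta(b)\sum_{t=0}^{K}\binom Lt x^t\le\varepsilon_b$.*
3. *$\sum_{b\ge1}b(b+1)\varepsilon_b\le283$.*

**Proof.** (1) For $j\ge J$ we have $2K/j\le1$, so $\rho_j\le j$ by induction. Also $J-1\ge K^2/101$, so

$$\rho_j\le K\exp\Big(2K\sum_{i\ge J}i^{-2}\Big)\le Ke^{202/K}\le K+202+\frac{202^2}{K}\le w+1500.$$

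(2) We have $\eta(1)=1$ and $\eta(b+1)/\eta(b)=(\rho_b/\rho_{b+1})^b$. This ratio is at most $1/2$ for $b<K$. It equals $1$ for $K\le b<J$, and $(b/(b+1))^{2K}$ for $b\ge J$. Thus

$$\eta(b)\le2^{\,1-\min(b,K)}\lambda_b^{-2K}.$$

Since $\lambda_b\ge1$,

$$\sum_{t=0}^K\binom Ltx^t\le\lambda_b^K(1+x/\lambda_b)^L\le\lambda_b^K\,e^{Lx/\lambda_b}.$$

Here $Lx/\lambda_b\le2+18\min(b,J)/K\le2+0.18\min(b,K)$. Multiply the two estimates, and use $2e^2<15$ and $e^{0.18}/2<3/5$.

(3) The terms with $b\le K$ sum to at most $15\sum_{b\ge1}b(b+1)(3/5)^b=281.25$. For $b>K$ we have $b(b+1)\lambda_b^{-K}\le2J^4/b^2$. So the remaining terms sum to at most $15K^7(3/5)^K<1$. □

**Lemma 5.** *For all $m\ge1$, $\mu(m)\le g(m)\le(w+1500)^m$.*

**Proof.** The second inequality follows from Lemma 4(1). We prove the first by induction on $m$. Let $(H,S)$ be a block of size $m$ with remaining vertices $D$. We may assume that $|S|\le w$, since otherwise there is nothing to count.

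Suppose that $m\le K$. By Lemma 2(3), each triangulation being counted makes $S\cup\{y\}$ complete for some $y\in D$. By (1) and induction, there are at most $m\,g(m-1)=g(m)$ of them.

Now let $m>K$. Put $h=\lfloor m/2\rfloor$ and $r=\rho_h$, so that $h\ge K/2$ and $r\ge K/2$. Assign to each triangulation a set $X$ from Lemma 3, and write $t=|X|\le w$. By (1) and induction, a given $X$ is assigned to at most $\prod_i g(|D_i|)$ triangulations. We bound the contribution of each case, divided by $g(m)$.

*Case (a).* Every $|D_i|$ is at most $h$, so $\prod_i g(|D_i|)\le g(h)^{(m-t)/h}$. Since $m\ge2h$,

$$g(h)^{m/h}\le r^m\eta(h)^2,\qquad g(m)\ge g(h)\,r^{m-h}=r^m\eta(h).$$

Moreover $g(h)^{1/h}\ge K/6$, by monotonicity and $(j!)^{1/j}\ge j/e$ at $j=\lceil K/2\rceil$. There are at most $\binom mt$ sets $X$ of size $t$, and $m\le3h$. By Lemma 4(2), the contribution is at most

$$\eta(h)\sum_{t=0}^K\binom mt\Big(\frac6K\Big)^t\le\varepsilon_h\le15\,(3/5)^{K/2}\le\frac1K.$$

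*Case (b).* Write $b=|B|$. There are at most $w$ choices of $s$. By Lemma 1, applied in $H_{D\cup\{s\}}$, there are then at most $\binom{b+t}{t}$ choices of $B$, and $s$ and $B$ determine $X$. Group the components inside $B$ and those outside $B$. Since $b+t<m/2$, we obtain

$$\frac{\prod_i g(|D_i|)}{g(m)}\le\frac{g(b)\,g(m-b-t)}{g(m)}\le g(b)\,r^{-b-t}. \tag{2}$$

For $b=0$ and $t=1$, the middle term of (2) is $1/\rho_m\le1/K$. These choices contribute at most $w/K$.

For $b=0$ and $t\ge2$, the contribution is at most $w\sum_{t\ge2}(2/K)^t\le8/K$.

For $b\ge1$ we have $b\le h$, and hence $\rho_b\le r$. It follows that

$$g(b)\,r^{-b}=\eta(b)\Big(\frac{\rho_b}{r}\Big)^b\le\frac{2b}{K}\,\eta(b).$$

Also $\binom{b+t}{t}=\frac{b+t}{t}\binom{b+t-1}{t-1}\le(b+1)\binom{b+K}{t-1}$. By Lemma 4(2) and (3), these choices contribute at most

$$\frac{4w}{K^2}\sum_{b\ge1}b(b+1)\,\eta(b)\sum_{j=0}^{K}\binom{b+K}{j}\Big(\frac2K\Big)^j\le\frac4K\sum_{b\ge1}b(b+1)\varepsilon_b\le\frac{1132}{K}.$$

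The sum of all contributions is at most $(1+w+8+1132)/K<1$. □

### 3.2. A lower bound and the maximum

Parallel paths are a standard source of many minimal separators [6]. We use paths of logarithmic length in the extremal case. We merge their ends along a balanced binary tree, so that the merging vertices also contribute to the count.

**Lemma 6.** *For $2\le k\le n/2$ there is a DAG $G$ on $n$ vertices, each with at most two parents, such that $G^m$ has a triangulation with cliques of size at most four and*

$$M_{k+1}(G)\ge k^{\,n-2}(30n)^{1-k}.$$

**Proof.** Take $k$ disjoint directed paths with $\ell_1,\dots,\ell_k\ge0$ edges, where $\sum\ell_i=n-2k$. Add a source $s$ whose children are the first vertices of the paths. Then proceed in rounds: while there are $j\ge2$ childless vertices, form $\lfloor j/2\rfloor$ disjoint pairs of them and give each pair a new common child. This adds $k-1$ vertices and leaves a single childless vertex $z$.

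The DAG has $n$ vertices, and every vertex other than $s$ and $z$ has exactly one child. The graph $G^m-s$ is built from $z$ by repeatedly attaching an edge or a triangle at one vertex. Joining $s$ to all other vertices therefore gives a triangulation with cliques of size at most four.

Let $A_0$ be the set of children of $s$. Let $v_1,\dots,v_p$ be any ordering of $V\setminus(A_0\cup\{s\})$ in which parents precede children. Put $C_0=A_0\cup\{s\}$ and

$$C_i=A_{i-1}\cup\{v_i\},\qquad A_i=C_i\setminus pa(v_i),\qquad W_i=C_0\cup\{v_1,\dots,v_i\}.$$

Thus $A_i$ consists of the vertices of $W_i$ that have no child in $W_i$.

Each vertex belongs to consecutive sets $C_i$. The set $C_i$, for $i\ge1$, is the only one containing $\{v_i\}\cup pa(v_i)$, and $C_0$ is the only one containing $s$. Making all these sets complete therefore gives a triangulation $F$ of $G^m$ whose cliques are $C_0,\dots,C_p$. The largest has $k+1$ vertices.

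We check that $F$ is minimal. Every edge of $F$ outside $G^m$ has both ends in some $A_i$ with $i<p$. In $F$, the set $A_i$ separates $W_i\setminus A_i$ from $V\setminus W_i$. The first of these sets is closed under taking parents and contains $s$. The second is closed under taking children and contains $z$. So both are connected in $G^m$. Each vertex of $A_i$ has a parent in the first set and its child in the second. By (F3), $A_i$ is complete in every triangulation between $G^m$ and $F$. Hence $F$ is minimal.

The set $W_i$ consists of $C_i$ and its ancestors. So the cliques of $F$ determine the chain $W_0\subset\dots\subset W_p$, and different orderings give different classes.

It remains to count orderings. We list the path vertices first, and then the new vertices round by round. The path vertices can be listed in $(n-2k)!/\prod_i\ell_i!$ ways. Over all choices of lengths these numbers sum to $k^{n-2k}$, and there are $\binom{n-k-1}{k-1}\le n^{k-1}/(k-1)!$ choices. So we can fix the lengths to obtain at least $k^{n-2k}(k-1)!/n^{k-1}$ ways.

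The new vertices can be listed in $\phi(k)$ ways, where $\phi(1)=1$ and $\phi(k)=\lfloor k/2\rfloor!\,\phi(\lceil k/2\rceil)$. We have

$$(k-1)!\le2^{k-1}\lfloor k/2\rfloor!\,(\lceil k/2\rceil-1)!,\qquad 2(\lceil k/2\rceil-1)\le k-1,$$

so induction gives $\phi(k)\ge(k-1)!/4^{k-1}$. Since $(k-1)!\ge(k/e)^{k-1}$, the product of the two counts is at least $k^{n-2}(4e^2n)^{1-k}$. Finally, $4e^2<30$. □

**Theorem 2.** *Let $c=1500$, and let $2\le w\le n$.*

1. *A graph on $n$ vertices has at most $(w+c)^n$ minimal triangulations $F$ with $\omega(F)\le w$, and at most $\binom nw(w+c)^{n-w}$ with $\omega(F)=w$. In particular, $M_w(G)\le\binom nw(w+c)^{n-w}$ for every DAG $G$ on $n$ vertices.*
2. *If $3\le w\le n/2+1$, some DAG $G$ on $n$ vertices, with at most two parents per vertex, has $M_w(G)\ge(w-1)^{n-2}(30n)^{2-w}$.*

**Proof.** For the first bound, apply (1) with $C=\emptyset$ and use Lemma 5. For the second, do the same for each set $C$ of $w$ vertices and sum over $C$. Part (2) is Lemma 6 with $k=w-1$. □

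For fixed $w\ge3$, the largest exponential growth rate therefore lies between $w-1$ and $w+c$. We now let $w$ vary.

**Theorem 3.** *As $n\to\infty$,*

$$\ln M(n)=n\ln\frac{n}{e\ln n}+O\!\left(\frac{n\ln\ln n}{\ln n}\right).$$

*The same estimate holds for DAGs with at most two parents per vertex, and for the maximum number of minimal triangulations of an arbitrary graph on $n$ vertices.*

**Proof.** Let $G_n$ be the DAG of Lemma 6 with $k=\lceil n/\ln n\rceil$. Then

$$\ln M(G_n)\ge(n-2)\ln\frac n{\ln n}-\frac{n}{\ln n}\ln(30n)=n\ln\frac n{e\ln n}-O\Big(\frac n{\ln n}\Big). \tag{3}$$

For the upper bound, put $u=w+c$ and $\beta=\ln n-2\ln\ln n$. From $\binom nw\le(en/w)^w$ and $u\ge w$ we get

$$\binom nw u^{n-w}\le u^n\,n^{-w}\,(en/w)^{2w}.$$

The inequality $1+\ln y\le y$ at $y=n/(w\ln n)$ gives $w\ln(en/w)\le w\ln\ln n+n/\ln n$. Writing $a=u\beta/n$, we obtain, uniformly in $w$,

$$\begin{aligned}\ln\left[\binom nw u^{n-w}\right]&\le n\ln u-u\beta+c\beta+\frac{2n}{\ln n}\\&=n\ln\frac n{e\ln n}-n(a-1-\ln a)+O\!\left(\frac{n\ln\ln n}{\ln n}\right).\end{aligned} \tag{4}$$

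Since $a-1-\ln a\ge0$, summing Theorem 2(1) over the at most $n$ values of $w$ completes the proof. □

The same computation describes the efficiency of a typical class of $G_n$.

**Corollary 1.** *For every $0<\epsilon<1$ there is $\delta>0$ such that the following hold for all large $n$.*

1. *The DAG $G_n$ has a minimal d-separation tree of cost at most $24n$.*
2. *In all but a fraction $e^{-\delta n}$ of the classes of $G_n$, the largest node has between $(1-\epsilon)n/\ln n$ and $(1+\epsilon)n/\ln n$ vertices. These classes have cost at least $2^{(1-\epsilon)n/\ln n}$.*

**Proof.** The triangulation with cliques of size at most four contains a minimal triangulation. The latter has at most $n$ cliques, each contributing at most $24$ to the cost. This proves (1).

If $w$ lies outside the range in (2), then $|a-1|\ge\epsilon/2$ for large $n$. So $a-1-\ln a$ is bounded below by a positive constant depending only on $\epsilon$. Sum the bound given by (4) over these $w$, and compare with (3). The bound on the cost follows because a node of size $w\ge4$ contributes at least $2^w$. □

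### 3.3. Trees within a class

Example 1 shows that a single class may contain many trees. We finish by showing that its second DAG has the most trees of all.

**Theorem 4.** *Let $2\le q<n$, and let $G$ be a DAG on $n$ vertices whose moral graph has a complete set of $q$ vertices. Then $G$ has at most $(n-q+1)^{n-q-1}$ minimal d-separation trees, and the bound is attained. In particular, the maximum over all DAGs on $n\ge3$ vertices is $(n-1)^{n-3}$.*

**Proof.** Fix a complete set $Q$ of size $q$, and a new symbol $*$. We encode each minimal d-separation tree $T$ by a tree $\tau$ on the $n-q+1$ points of $(V\setminus Q)\cup\{*\}$. Cayley's formula then gives the bound.

Let $F$ be the minimal triangulation of which $T$ is a clique tree. Root $T$ at a node $C_0\supseteq Q$. Put $X_{C_0}=(C_0\setminus Q)\cup\{*\}$. For any other node $C$, let $X_C$ consist of the vertices of $C$ outside its parent node. These sets are nonempty and partition $(V\setminus Q)\cup\{*\}$.

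Arrange each $X_C$ as a path, beginning with $*$ in the case of $C_0$. Join the first point of every other path to the last point of the path of its parent node. This gives $\tau$, which we root at $*$.

We now recover $T$ from $\tau$. For $v\in X_C\setminus\{*\}$, let $B_v$ consist of $v$ and those of its neighbors in $F$ that are not below it in $\tau$. The vertex $v$ occurs only in $C$ and in nodes below $C$. Every vertex of these nodes lies in $C$ or below $v$ in $\tau$. Hence $B_v$ is $C$ with the points following $v$ on its path removed. The same description holds for $*$ if we put $B_*=Q$.

Order $V$ so that each point of $\tau$ comes after the points below it, and $Q$ comes last. The later neighbors in $F$ of each vertex then form a complete set. By (F4), $G^m$ and $\tau$ determine $F$, and therefore all the sets $B_v$. A point $v$ ends its path exactly when $B_v$ is a clique of $F$, and $B_v$ is then the corresponding node. This recovers the paths, the nodes and the edges of $T$.

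For sharpness, take a complete DAG on $q-1$ vertices and make them the parents of each of the other $n-q+1$ vertices. The moral graph is triangulated, and any two of its $n-q+1$ cliques meet in the same set. Every tree on these cliques is therefore a clique tree. The last assertion is the case $q=2$. □

## 4. Conclusions

We determined the maximum number of classes of minimal d-separation trees of a connected DAG up to a factor $e^{o(n)}$, and the maximum number of trees exactly. The first result also gives the maximum number of minimal triangulations of a graph to the same precision. Two parents per vertex and a moral graph of treewidth at most three are enough to reach it. For the DAGs that we constructed, almost every class is far less efficient than the best one. This statement concerns the uniform distribution on classes, and says nothing about the output of a particular triangulation algorithm.

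For a fixed node size $w\ge3$, we have located the growth rate only within an additive constant. The value $1500$ was not optimized, and the exact rate is left open.
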